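# Sharp Bounds on the Cost of Block-Local Training for Parallel Speculative Draft Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel and semi-autoregressive (semi-AR) drafters are often trained to make each round of speculative decoding as long as possible, although inference cost depends on the total number of rounds. Zhao and Cai (2026) gave an exact objective for the number of rounds. They showed that, with block size $B$, optimizing it can beat the block-local optimum by a factor of $1+1/(3B+9)$. In this work, we show that the worst-case factor grows like $\sqrt B$, and we determine it to within an additive $1$. For drafters that see the last $r$ drafts of the block, the factor differs from $\sqrt\kappa-\frac18\ln\kappa$ by at most $1$, where $\kappa=(B+1)/(r+2)$. This holds for all $r\ge0$ and $B\ge r+2$. We then ask how much of the loss can be avoided by weighting the draft positions. For every fixed $r\ge1$, the best weights have worst-case factor $(1+o(1))\ln B/\ln\ln B$, and power-law weights attain it. For fully parallel drafters, geometric weights give a constant factor.

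## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) speeds up sampling from a language model without changing its output distribution. In each round, a cheap drafter proposes a block of $B$ tokens, and one pass of the target model decides how many to keep. Parallel drafters such as DFlash (Chen et al., 2026) produce the whole block at once. Semi-AR drafters also let each proposal depend on a few preceding proposals.

A natural way to train such a drafter is to maximize the expected accepted length of a round. Recent methods optimize this quantity directly (Tian, 2026; Zhang et al., 2026).

**Challenges in block-local training: the size of the gap.** The place where one round ends is the place where the next begins, so the best proposal for the current round need not be best for the whole output. Zhao and Cai (2026) captured this effect with the Expected Decoding Rounds (EDR) objective, which equals the expected number of rounds exactly. Their Theorem 3 quantifies the benefit. For each $B\ge3$, it gives a target on which every first-order drafter that maximizes accepted length is beaten by a factor greater than $1+1/(3B+9)$.

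That factor is at most $19/18$, and it tends to $1$ as $B$ grows. It therefore leaves open whether block-local training is nearly optimal for long blocks. This leads to the question:

> *How much can block-local training lose against the EDR optimum, and can a better block-local objective avoid the loss?*

**Our contributions.** We answer the first question to within an additive constant, and the second for objectives with fixed position weights. Our upper bounds run two drafters on the same randomness. At each round start, the block-local drafter has the option of finishing the other drafter's current block, and this limits how often it can stop early. Our lower bounds repeatedly offer it an unlikely long continuation that is slightly more attractive than the safe one.

- **The gap of accepted length.** We determine the worst-case factor to within $\pm1$ for every block size and drafter order (Theorem 1). For first-order drafters it is $(1+o(1))\sqrt{B/3}$.
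- **A larger separation at every block size.** On the three-token vocabulary of Zhao and Cai, we replace $1+1/(3B+9)$ by any number below $\max\{2-2/B,\sqrt{(B+1)/12}\}$ (Proposition 1).
- **The best position weights.** For semi-AR drafters, reweighting reduces the factor to $(1+o(1))\ln B/\ln\ln B$, and no choice of weights does better (Theorem 2).
- **A constant gap for parallel drafters.** With geometric weights, the factor is bounded independently of $B$ (Theorem 3).

## 2 Preliminaries

Let $\mathcal V$ be a finite vocabulary and $\overline{\mathcal V}=\mathcal V\cup\{\mathrm{EOS}\}$. We write $[z]_+=\max\{z,0\}$. For a token $a$, the string $a^k$ consists of $k$ copies of $a$.

**Target distribution.** A target $p$ is a distribution on strings of bounded length that end at their first EOS. We write $p_t$ for the conditional law of $X_t$ given $X_{<t}$, and $\ell$ for the length of $X\sim p$, including EOS.

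**Draft distribution.** Fix a block size $B$ and an order $r\ge0$. A *plan* is a tuple $Q=(Q_1,\dots,Q_B)$ of distributions on $\overline{\mathcal V}$, where $Q_k$ may depend on the last $\min\{r,k-1\}$ tokens of the block. An *order-$r$ drafter* assigns a plan to every committed prefix.

Order $0$ gives the parallel drafters, and order $1$ gives the first-order drafters of Zhao and Cai (2026). This hierarchy is also used by Qiang et al. (2026). Throughout,
$$K=B+1,\qquad d=r+2,\qquad \kappa=K/d .$$
We assume $B\ge r+2$, since otherwise a plan can match the target exactly. Thus $\kappa>1$.

**Speculative decoding.** A round *starting at $n$* begins with $X_{1:n}$ committed and draws a block from its plan. The drafts are examined in order. Draft $k$, with value $v$, is accepted with probability $\min\{1,p_{n+k}(v)/Q_k(v)\}$. The first rejected draft is replaced by a sample proportional to $[p_{n+k}-Q_k]_+$, and the round ends. If all $B$ drafts are accepted, the target supplies one more token. Decoding stops when EOS is committed.

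**Decoding rounds and mean accepted length.** Let $\mathcal T^q$ be the number of rounds used by drafter $q$. Its mean accepted length is $\mathsf{MAL}(q)=\mathbb E[\ell]/\mathbb E[\mathcal T^q]$. The output has law $p$ for every drafter, so
$$\frac{\mathsf{MAL}(q)}{\mathsf{MAL}(\hat q)}=\frac{\mathbb E[\mathcal T^{\hat q}]}{\mathbb E[\mathcal T^q]} .$$
As in this definition, the accepted length $G\in\{1,\dots,K\}$ of a round counts every token that the round commits.

**Block-local objectives.** For weights $w\in(0,\infty)^B$, put
$$u(g)=\sum_{k<g}w_k,\qquad \bar w_g=\sum_{k=g}^{B}w_k=u(K)-u(g).$$
An order-$r$ drafter is *$w$-optimal* if, at every prefix of positive probability, its plan maximizes
$$\mathbb E[u(G)]=\sum_{k=1}^Bw_k\Pr(G>k).\tag{1}$$
Such drafters exist by compactness. When all weights equal $1$, the objective is $\mathbb E[G]-1$, and we call the drafter *length-optimal*.

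The *gap* $\Gamma_r(B,w)$ is the supremum of $\mathsf{MAL}(q)/\mathsf{MAL}(\hat q)$ over all vocabularies, targets, order-$r$ drafters $q$ and $w$-optimal order-$r$ drafters $\hat q$. We write $\Gamma_r(B)$ for unit weights.

## 3 Main Results

Section 3.1 determines the gap of accepted length, and Section 3.2 treats a three-token vocabulary. Sections 3.3 and 3.4 study position weights for semi-AR and parallel drafters.

### 3.1 The Gap of Expected Accepted Length

The two parts of our main theorem are proved in Appendices A.2 and A.3.

**Theorem 1.** *Let $r\ge0$ and $B\ge r+2$, and put*
$$N=\sqrt\kappa-\tfrac18\ln\kappa,\qquad\kappa=\frac{B+1}{r+2}.$$

*(i) For every target, every length-optimal order-$r$ drafter $\hat q$ and every order-$r$ drafter $q$,*
$$\frac{\mathsf{MAL}(q)}{\mathsf{MAL}(\hat q)}\le N+1 .$$

*(ii) There are a target and a parallel drafter $q^*$ such that every length-optimal order-$r$ drafter $\hat q$ satisfies*
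$$\frac{\mathsf{MAL}(q^*)}{\mathsf{MAL}(\hat q)}>N-1 .$$

*In particular, $|\Gamma_r(B)-N|\le1$.*

We make three remarks.

- *Origin of the square root.* Suppose that every $d$ tokens the drafter must guess a bit that it can no longer see. With probability $\varepsilon$ the bit opens a predictable run of about $K$ tokens. Betting on the run gains about $\varepsilon K$ tokens, while betting against it gains about $d/\varepsilon$. Once $\varepsilon$ exceeds about $1/\sqrt\kappa$, a length-optimal drafter takes the bet and spends about $1/\varepsilon$ rounds per run. A drafter that declines the bet spends one round per run.
- *Origin of the logarithm.* After passing a run, the better drafter needs room in its block for the bits that follow. This shortens the runs, and the best compromise costs $\frac18\ln\kappa$.
- *On-policy training.* The proofs use optimality only at prefixes where $\hat q$ actually starts a round. The bounds therefore also apply to drafters that are optimal only at their own round starts.

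### 3.2 Separation with Three Tokens

The target in Theorem 1(ii) uses a large vocabulary. Three tokens suffice for the same order of growth; see Appendix A.3.

**Proposition 1.** *Let $r\ge0$, $B\ge r+2$ and*
$$\gamma<\max\Big\{2-\frac{2}{B+1-r},\ \frac{\sqrt\kappa}{2}\Big\}.$$
*There are a target on $\mathcal V=\{0,1,a\}$ and a parallel drafter $q^*$ such that $\mathsf{MAL}(q^*)/\mathsf{MAL}(\hat q)>\gamma$ for every length-optimal order-$r$ drafter $\hat q$.*

For $r=1$, the threshold is at least $4/3$. Hence Proposition 1 improves Theorem 3 of Zhao and Cai (2026) for every $B\ge3$. At the block size used in their experiments, we obtain $12/7\le\Gamma_1(7)<2.52$, where their lower bound is $31/30$.

### 3.3 The Best Position Weights for Semi-AR Drafters

A concave utility $u$ makes rare long runs less attractive. The next theorem shows how much this helps. Its proof is in Appendix A.4.

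**Theorem 2.** *Fix $r\ge1$. As $B\to\infty$,*
$$\inf_{w\in(0,\infty)^B}\Gamma_r(B,w)=(1+o(1))\frac{\ln B}{\ln\ln B}.$$
*The upper bound is attained by $w_k=k^{-\alpha}-(k+1)^{-\alpha}$ with $\alpha=(\ln\ln K)^{-2}$. For each $w$, a single target gives the lower bound against all $w$-optimal drafters.*

Reweighting thus reduces the worst-case loss exponentially. Still, for semi-AR drafters, no objective of the form (1) stays within a constant factor of the EDR optimum.

### 3.4 A Constant Gap for Parallel Drafters

The assumption $r\ge1$ in Theorem 2 is necessary, as the following result shows. It is proved in Appendix A.5.

**Theorem 3.** *For $B\ge2$ and $w\in(0,\infty)^B$, let $\eta=\max_k\bar w_k/w_k$. Then $\Gamma_0(B,w)\le4\eta+2$. In particular, if $w_k=\theta^k$ with $0<\theta<1$, then*
$$\Gamma_0(B,w)\le2+\frac4{1-\theta}.$$

A parallel drafter uses one distribution per position for all continuations. If most continuations agree on that distribution, a minority with bounded weight cannot move it far. A semi-AR drafter chooses a distribution for each context, and a rare continuation can be the majority in some context at many different positions.

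## 4 Related Work

### 4.1 Literature Review

**Training objectives for speculative drafters.** The closest work is Zhao and Cai (2026). We use their drafter model and their description of decoding conditioned on the output. Our lower bounds also build on their device of repeating a bit after it has left the drafter's view.

Tian (2026) and Zhang et al. (2026) optimize the expected accepted length from target rollouts and draft rollouts, respectively. Theorem 1 concerns the exact maximizers of that quantity. DFlash (Chen et al., 2026) uses exponentially decaying position weights. Those weights multiply cross-entropy terms, so Theorem 3 does not apply to its loss.

**Theory of speculative decoding.** Yin et al. (2024) compute the expected number of rejections for autoregressive drafters. Sun et al. (2025) optimize the verifier for a given drafter, and they distinguish optimality in one round from optimality over many. Qiang et al. (2026) study the smallest rejection probability at a single position for each drafter order. We keep the standard verifier and compare drafters over the whole output.

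**Greedy parsing.** For a known string and a suffix-closed dictionary, taking the longest phrase minimizes the number of phrases (Cohn and Khazan, 1996; see Crochemore et al., 2014). Lemma 1(b) below is the analogue of suffix closure for drafters. A drafter chooses its plan before the string is revealed, so the classical exchange argument holds only in conditional expectation. Our theorems measure the resulting loss.

### 4.2 Comparison of Guarantees

| Drafters | Objective | Worst-case factor | Reference |
|---|---|---|---|
| Order $1$ | Accepted length | $>1+1/(3B+9)$ | Zhao and Cai (2026) |
| Order $1$, three tokens | Accepted length | $\ge\max\{2-2/B,\sqrt{(B+1)/12}\}$ | Proposition 1 |
| Order $r\ge0$ | Accepted length | $\sqrt\kappa-\frac18\ln\kappa\pm1$ | Theorem 1 |
| Fixed order $r\ge1$ | Best position weights | $(1+o(1))\ln B/\ln\ln B$ | Theorem 2 |
| Order $0$ | $w_k=\theta^k$ | $\le2+4/(1-\theta)$ | Theorem 3 |

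## 5 Conclusion

Maximizing accepted length can cost a factor of order $\sqrt B$ in decoding rounds, and we determined this factor to within an additive $1$. Position weights reduce it to $(1+o(1))\ln B/\ln\ln B$ for semi-AR drafters and to a constant for parallel drafters.

Several questions remain. First, our results concern worst-case targets, and we have not tested the proposed weights on language models. Second, like the separation of Zhao and Cai, they allow every drafter of a given order. Guarantees under limited model capacity would need further ideas. Finally, for a fixed vocabulary of at least three tokens, the leading constant in Theorem 1 is known only to within a factor of $2$.

## A Proofs

### A.1 Running Two Drafters on the Same Randomness

**The coupling.** Draw $X\sim p$ and, independently, i.i.d. uniform variables $U_1,U_2,\dots$ on $(0,1)$. Let $\mathcal F_n=\sigma(X_{\le n},U_{\le n})$. A distribution $Q$ *passes* position $t$ if $U_t\,p_t(X_t)\le Q(X_t)$, and *fails* it otherwise.

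To run a plan from $n$, evaluate each $Q_k$ at the tokens of $X$ preceding position $n+k$. The *length* of the plan is the smallest $k\ge1$ such that $k=K$, or $X_{n+k}=\mathrm{EOS}$, or $Q_k$ fails position $n+k$.

Given $\mathcal F_{t-1}$, the probability that $X_t=v$ and $Q$ passes is $\min\{p_t(v),Q(v)\}$. The probability that $X_t=v$ and $Q$ fails is $[p_t(v)-Q(v)]_+$. These are the probabilities that the verifier commits $v$ by acceptance and by correction. Hence running any drafter on $(X,U)$ reproduces the law of its rounds. This realizes the conditional Markov chain of Zhao and Cai (2026) for all drafters at once.

Given $\mathcal F_n$, the law of the future depends only on $X_{\le n}$. Suppose that a $w$-optimal drafter $\hat q$ starts a round of length $G$ at $n$. Then, for any $\mathcal F_n$-measurable plan with length $G'$,
$$\mathbb E[u(G)-u(G')\mid\mathcal F_n]\ge0.\tag{2}$$

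**Phases and residuals.** Let $q$ be another order-$r$ drafter, with round boundaries $0=m_1<\dots<m_{\mathcal T^q+1}=\ell$. *Phase $i$* consists of the rounds of $\hat q$ that start in $[m_i,m_{i+1})$. It may be empty.

The *residual* of such a round, starting at $n$, is $R=m_{i+1}-n\in\{1,\dots,K\}$. If $G<R$, the next round of $\hat q$ lies in the same phase and has residual $R-G$. Otherwise the round is the last of its phase. Summing over the rounds of $\hat q$ gives
$$\sum\mathbf 1\{G\ge R\}\le\mathcal T^q.\tag{3}$$

**Lemma 1.** *Suppose that a $w$-optimal drafter $\hat q$ starts a round at $n$.*

*(a) Almost surely, $G\ge d$ unless the round commits EOS.*

*(b) There is an $\mathcal F_n$-measurable plan $Q^*$ that agrees with the current round of $q$ on all its remaining draft positions. Its length is at least $R$.*

*Proof.* (a) The first $r+1$ positions of a plan see all earlier tokens of the block. We may therefore replace their distributions by the target conditionals, which always pass. The new length satisfies $G'\ge G$ and $G'\ge\min\{d,\ell-n\}$. Since $u$ is strictly increasing, (2) forces $G=G'$ almost surely.

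(b) The latest start $m\le n$ of $q$ is $\mathcal F_n$-measurable. Take the plan of $q$ at $m$ and delete its first $n-m$ positions. Substitute the known tokens $X_{m+1:n}$ into the remaining distributions, and pad the plan to $B$ positions with a fixed distribution. The result has order $r$. For $k<R$, it passes position $n+k$, and $X_{n+k}\ne\mathrm{EOS}$. ∎

### A.2 Proof of Theorem 1(i)

For unit weights, (2) and Lemma 1(b) give, at every start of $\hat q$,
$$\mathbb E[G-R\mid\mathcal F_n]\ge0.\tag{4}$$
We add these inequalities with nonnegative multipliers and bound the sum along each path using a potential.

**The potential.** Let $\nu=\sqrt\kappa>1$, so that $N=\nu-\frac14\ln\nu$. From $\ln\nu\le\nu-1$ we get $N\ge\frac34\nu$ and $N-1\ge\frac34\ln\nu>0$. Define
$$\sigma_0=\kappa-N^2=\frac{N\ln\nu}{2}\Big(1+\frac{\ln\nu}{8N}\Big),\qquad\beta=\ln\frac{N+1}{N-1},\qquad\psi(\sigma)=\frac{[\sigma_0-\sigma]_+}{N}.$$
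The power series of $\beta$ gives $\beta=\frac2N(1+E)$, where
$$0\le E=\sum_{i\ge1}\frac{N^{-2i}}{2i+1}\le\frac1{3(N^2-1)}\le\frac2{9\ln\nu}.$$
Using $\ln\nu\le\nu$, $(\ln\nu)^2\le\nu$ and $\nu\le\frac43N$, we obtain
$$\beta\sigma_0\le\Big(\ln\nu+\frac29\Big)\Big(1+\frac{\ln\nu}{6\nu}\Big)\le\ln\nu+\frac12\le\ln N+1 .$$
Since $e^{x-1}\ge[x]_+$ and $\beta\ge1/N$, it follows that for all $\sigma$,
$$Ne^{-\beta\sigma}\ge e^{\beta(\sigma_0-\sigma)-1}\ge\psi(\sigma).\tag{5}$$

**The multipliers.** For $\sigma>0$ and integers $j\ge0$, put $\zeta=e^{-\beta\sigma}$ and
$$\mu_j(\sigma)=\frac{(1-1/N)^j-\zeta\,(1+1/N)^j}{N(1+\zeta)}.$$
For $j\le\sigma$ we have $0\le\mu_j\le1/N$. Direct calculation gives
$$N^2(\mu_1-\mu_0)=-1,\qquad N^2(\mu_{j+2}-2\mu_{j+1}+\mu_j)=\mu_j .$$
Consequently, for every integer $J\ge0$,
$$J+N^2\mu_J-\sum_{j<J}(J-j-1)\mu_j=N\frac{1-\zeta}{1+\zeta}\le N-\psi(\sigma).\tag{6}$$
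Indeed, the equality holds for $J=0$ and $J=1$, and its left side has zero second difference in $J$. The inequality follows from (5).

**One phase.** Let $b_i$ be the first round boundary of $\hat q$ that is at least $m_i$, counting $0$ and $\ell$ as boundaries. Define
$$\sigma_i=\frac{K-(b_i-m_i)}{d}\in(0,\kappa],\qquad 1\le i\le\mathcal T^q+1 .$$
Then $\sigma_1=\sigma_{\mathcal T^q+1}=\kappa$.

Suppose that phase $i$ has $k_i=J+1\ge1$ rounds, with starts $b_i=n_0<\dots<n_J$, lengths $G_j$ and residuals $R_j$. By Lemma 1(a), consecutive starts differ by at least $d$. Since $n_J<m_{i+1}\le m_i+K$, we have $J<\sigma_i$. Moreover,
$$\frac{R_j-G_j}{d}=\frac{m_{i+1}-n_{j+1}}{d}\ge J-j-1\quad(j<J),\qquad\frac{G_J-R_J}{d}=\kappa-\sigma_{i+1}.$$
Now $\kappa=N^2+\sigma_0$ and $\mu_J(\sigma_i)(\sigma_0-\sigma_{i+1})\le\psi(\sigma_{i+1})$. Hence (6) gives
$$k_i+\sum_{j<k_i}\mu_j(\sigma_i)\frac{G_j-R_j}{d}\le N+1-\psi(\sigma_i)+\psi(\sigma_{i+1}).\tag{7}$$
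This also holds for an empty phase, since $\psi(\sigma_i)\le N$ by (5).

**Summing over phases.** The potentials in (7) telescope to zero, so
$$\mathcal T^{\hat q}+\frac1d\sum\mu\,(G-R)\le(N+1)\,\mathcal T^q,$$
where the sum runs over the rounds of $\hat q$. The multiplier of a round starting at $n$ is nonnegative. It depends only on the boundaries of both drafters up to $n$, so it is $\mathcal F_n$-measurable. By (4), the sum has nonnegative expectation. Therefore $\mathbb E[\mathcal T^{\hat q}]\le(N+1)\mathbb E[\mathcal T^q]$. ∎

### A.3 Proofs of Theorem 1(ii) and Proposition 1

In all our constructions, a *fork* is a designated token that is determined by the past and is preceded by $a^r$. A plan passes a fork with the probability that it assigns to that token in context $a^r$. Given $X$, tests at different positions are independent.

**A two-string target.** Let $\frac1{K-d+1}<\varepsilon<1$, and take
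$$X=\begin{cases}0\,a^r\,0\ \mathrm{EOS}&\text{with probability }1-\varepsilon,\\ 1\,a^r\,1\,a^{K-d}\ \mathrm{EOS}&\text{with probability }\varepsilon.\end{cases}$$
Suppose that the first plan proposes $1$ at the fork, position $d$, with probability $y$. Then
$$\mathbb E[G]\le d+y\,\varepsilon(K-d)+(1-y)(1-\varepsilon).$$
The right side is strictly increasing in $y$. Its value at $y=1$ is attained by matching the law of the first token and then proposing $a^r1aa\cdots$. So every length-optimal drafter has $y=1$ and needs two rounds on the first string. It also needs at least two on the second string, which has length $K+1$.

The parallel drafter that proposes $0$ at the fork needs one round on the first string. On the second, it stops at the fork and finishes in one more round. The ratio is thus at least $2/(1+\varepsilon)$. Letting $\varepsilon$ decrease, we exceed any number below
$$2-\frac2{K-d+2}=2-\frac2{B+1-r}.\tag{8}$$

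**A target with repeated bets.** Fix positive integers $M,A,m,Z$ with $d+A\le K$ and $Md+1\le K$. If $m\ge2$, require also $A+Md+1\le K$. Fix $\Delta\in(0,1)$. Set $v_{M+1}=1$, and for $j=M,\dots,1$ define
$$\varepsilon_j=\frac{v_{j+1}+\Delta}{A+v_{j+1}}\in(0,1),\qquad v_j=d+\varepsilon_jA .$$
These choices ensure that
$$\varepsilon_jA=(1-\varepsilon_j)v_{j+1}+\Delta.\tag{9}$$

The vocabulary is $\{0,1,\dots,Z,a\}$. The output is made of two kinds of cells:
$$\text{short: }\ 0\,a^r\,0,\qquad\qquad\text{long: }\ z\,a^r\,1\,a^{A-1}\,z .$$
The *key* $z$ is uniform on $\{1,\dots,Z\}$ and is drawn afresh for each long cell. The fork of a cell is its $d$-th token.

Cells are grouped into at most $m$ independent *segments*. The $j$-th cell of a segment is long with probability $\varepsilon_j$, and the first long cell ends the segment. If the first $M$ cells are all short, the segment ends with EOS, and the output stops. In segment $m$, the last token of a long cell is replaced by EOS.

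Put $S_j=\prod_{i<j}(1-\varepsilon_i)$ and $S=\sum_{j=1}^{M+1}S_j$. Let $C\ge1$ be the number of segments in the output.

**The block-local optimum.** Consider any plan run from the beginning of cell $j$ of a segment. Let $\tau$ be the number of tokens left in the segment, and let $\xi=\Pr(G>\tau)$.

The event $G>\tau$ requires passing the final token $z$ of a long cell. Given the cell types, the position and context of this token are fixed, while $z$ is uniform. Hence $\xi\le1/Z$. In segment $m$, we have $\xi=0$.

For $i\ge j$, let $y_i$ be the probability that the plan assigns to $1$ at the fork of cell $i$. Choose $y_i$ arbitrarily if that fork lies beyond the block. Ignoring all tests except those at forks gives $\mathbb E[\min\{G,\tau\}]\le V_j$, where $V_{M+1}=1$ and
$$V_i=d+y_i\varepsilon_iA+(1-y_i)(1-\varepsilon_i)V_{i+1}.$$
By (9) and backward induction, $V_i\le v_i-(1-y_i)\Delta$. Therefore
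$$\mathbb E[G]\le v_j-(1-y_j)\Delta+K\xi.\tag{10}$$

Let $G^\circ$ be the length of the current cell, so that $\mathbb E[G^\circ]=v_j$. The plan that matches the law of the first token and then proposes $a^r1aa\cdots$ has length at least $G^\circ$. A length-optimal plan thus has $\mathbb E[G]\ge\mathbb E[G^\circ]$, and (10) gives $1-y_j\le K\xi/\Delta$. It follows that
$$\Pr(G>G^\circ)\le(1-y_j)+\xi\le(1+K/\Delta)\,\xi,$$
$$\Pr(G<G^\circ)\le\mathbb E[G^\circ-G]_+\le\mathbb E[G-G^\circ]_+\le K\Pr(G>G^\circ),$$
where the positive parts are taken inside the expectations.

There are at most $mM$ cells. So, except with probability $mM(K+1)(1+K/\Delta)/Z$, the drafter $\hat q$ uses exactly one round per cell, and one more for an EOS that follows $M$ short cells. This count is at most $m(M+1)$, and its mean is $S$ for each segment that is started. Uniformly over length-optimal drafters, we conclude that
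$$\mathbb E[\mathcal T^{\hat q}]\ge S\,\mathbb E[C]-O(1/Z),\tag{11}$$
with a constant depending only on $m,M,K,\Delta$. If $m=1$, the error term vanishes for every $Z$.

**A drafter that declines every bet.** Define a parallel drafter $q^*$ as follows. For cell $j$ of an upcoming segment, it proposes $0$ with probability $1-\varepsilon_j$ and each key with probability $\varepsilon_j/Z$, followed by $a^r0$. These proposals all pass until the fork of the long cell, or until EOS.

After the fork of a long cell, the key belongs to the committed prefix. The next round proposes the remaining $A$ tokens of that cell and then treats the next segment in the same way. Our conditions on $A$ and $M$ ensure that this fits in one round.

Thus $q^*$ uses one round per segment, and one extra round if segment $m$ has a long cell:
$$\mathbb E[\mathcal T^{q^*}]=\mathbb E[C]+(1-S_{M+1})^m.\tag{12}$$
The law of $C$ does not depend on $Z$. If $A+Md+1\le K$, we can take $m$ large and then $Z$ large. By (11) and (12), the ratio then exceeds any number below $S$.

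**Estimating $S$.** By (9), $v_j=d+\Delta+(1-\varepsilon_j)v_{j+1}$, so $v_1\le(d+\Delta)S$. Let $b=A/d$ and $\Psi(f)=1+bf/(b+f)$. This map is increasing on $[0,\infty)$, and $v_j/d\ge\Psi(v_{j+1}/d)$. Hence
$$S\ge\frac{d}{d+\Delta}\,f_M,\qquad\text{where } f_0=0,\quad f_{i+1}=\Psi(f_i).$$

Put $H=\sqrt{b+1/4}$ and $\varphi=H+\frac12$. The fixed points of $\Psi$ are $\varphi$ and $1-\varphi$, and
$$\frac{\varphi-\Psi(f)}{\Psi(f)+\varphi-1}=\Big(1-\frac1\varphi\Big)^2\frac{\varphi-f}{f+\varphi-1}.$$
Iterating from $0$ gives $\varphi-f_M=(f_M+\varphi-1)(1-1/\varphi)^{2M-1}$. Since $f_M\le\varphi$ and $\ln\frac{\varphi}{\varphi-1}\ge\frac1H$,
$$f_M\ge H+\tfrac12-2He^{-(2M-1)/H}.\tag{13}$$
Taking $\Delta$ small makes $S$ exceed any number below $f_M$.

**Proof of Theorem 1(ii).** Let $\nu=\sqrt\kappa$. If $\nu\le2$, then $N-1<1$, while (8) is at least $4/3$. If $2<\nu<3$, then $N-1<1.73$. In this range $K-d+2\ge2\kappa>8$, so (8) exceeds $1.75$.

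Now let $\nu\ge3$, and choose
$$M=\Big\lceil\frac{\nu\ln(8\nu)+1}{2}\Big\rceil,\qquad A=K-Md-1 .$$
Since $d\ge2$,
$$b+\tfrac14\ \ge\ \nu^2-\tfrac\nu2\ln(8\nu)-\tfrac74\ >\ \big(N-\tfrac54\big)^2 .$$
The second inequality is equivalent to $\frac{5-\ln8}{2}\,\nu>\frac74+\frac{(5+\ln\nu)^2}{16}$. At $\nu=3$, the left side exceeds $4.38$ and the right side is below $4.08$. For $\nu\ge3$, the left side has the larger derivative.

As $N-\frac54>\frac12$, we get $b>0$, so $A\ge1$ and the parameters are admissible. We also have $N-\frac54<H\le\nu$. The subtracted term in (13) is therefore at most $2\nu e^{-\ln(8\nu)}=\frac14$. Hence $f_M>N-1$. ∎

**Proof of Proposition 1.** The first term of the maximum is (8). For the second term we may assume $\kappa\ge4$. Take $m=Z=1$, $A=K-d$ and $M=\lceil\kappa\rceil-1$. The vocabulary is then $\{0,1,a\}$.

Here $H=\sqrt{\kappa-3/4}\ge1.8$, so $H>\sqrt\kappa-\frac14$. Also $2M-1\ge2H^2-\frac32$. The subtracted term in (13) is at most $2He^{-2H+3/(2H)}$, which is decreasing in $H$ on this range and below $\frac14$ at $H=1.8$. Thus $f_M>\sqrt\kappa$. For small $\Delta$, (11) and (12) give $\mathbb E[\mathcal T^{\hat q}]>\sqrt\kappa$ and $\mathbb E[\mathcal T^{q^*}]\le2$. ∎

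### A.4 Proof of Theorem 2

Write $\lambda=\ln K$. Throughout, $B$ is sufficiently large.

#### The upper bound

Here $u(g)=1-g^{-\alpha}$ with $\alpha=(\ln\lambda)^{-2}\le1$. Put $D=e^{1/\alpha}$ and $W=\lambda/(\ln\lambda)^4>1$. For each round of $\hat q$, define
$$Y=\big(1-(G/R)^\alpha\big)\mathbf 1\{G<R\}.$$

**Splicing two plans.** At a start $n$ of $\hat q$, let $g\ge1$ be an $\mathcal F_n$-measurable real number. Form a plan that follows $\hat q$ at positions $k<g$ and follows the plan $Q^*$ of Lemma 1(b) at positions $k\ge g$. Let $G'$ be its length.

If $G<g$, then $G'=G$. If $G\ge g$, then $G'\ge\max\{g,R\}$. Therefore
$$u(G)-u(G')\le-\,YG^{-\alpha}\mathbf 1\{G\ge g\}+g^{-\alpha}\mathbf 1\{G\ge R\}.$$
By (2),
$$\mathbb E\big[Y(g/G)^\alpha\mathbf 1\{G\ge g\}\mid\mathcal F_n\big]\le\Pr(G\ge R\mid\mathcal F_n).$$
Sum over the rounds of $\hat q$ and apply (3). For every constant $c>0$, and any such choice of $g$ in each round,
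$$\mathbb E\Big[\sum Y\,\mathbf 1\{g\le G\le gD^c\}\Big]\le e^c\,\mathbb E[\mathcal T^q].\tag{14}$$

**Counting rounds.** Let $G^-$ and $R^-$ refer to the preceding round in the same phase. Within a phase, the residuals decrease and stay in $[1,K]$. We divide the rounds of $\hat q$ into six types and bound the expected number of each, in units of $\mathbb E[\mathcal T^q]$.

1. *The round is first or last in its phase.* These contribute at most $2$.
2. *It is not last, and $R-G\le R/W$.* The residual then drops by a factor of at least $W$. These contribute at most $\lambda/\ln W$.
3. *It is not first, and $R\le R^-/D$.* In the same way, these contribute at most $\lambda/\ln D=\alpha\lambda$.
4. *It has $G\le R/D$.* Then $Y\ge1-1/e$. Cover $[1,K]$ by $\lceil\alpha\lambda\rceil$ intervals $[D^i,D^{i+1}]$ and apply (14) with $c=1$ to each. These contribute at most $5\lceil\alpha\lambda\rceil$.
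5. *It is not first, and $G^-\le R^-/D$.* By the preceding count, these contribute at most $5\lceil\alpha\lambda\rceil$.
6. *None of the above holds.* Then $G<R<R^-<DG^-$ and $G>R/D>R^-/D^2>G^-/D^2$. So $G\in[g,gD^3]$ for the $\mathcal F_n$-measurable value $g=\max\{1,G^-/D^2\}$. Also $Y\ge1-(1-1/W)^\alpha\ge\alpha/W$. By (14), these contribute at most $e^3W/\alpha$.

Adding the contributions gives
$$\Gamma_r(B,w)\le2+\frac\lambda{\ln W}+11\lceil\alpha\lambda\rceil+\frac{e^3W}{\alpha}=(1+o(1))\frac\lambda{\ln\lambda}.$$

#### The lower bound

Let $w$ be arbitrary. Define
$$h_k=\frac{w_k}{\bar w_k}\in(0,1],\qquad n_0=\lceil\lambda\rceil,\qquad B_0=\Big\lfloor\frac B{n_0}\Big\rfloor,\qquad\Lambda=\sum_{k\le B_0}h_k .$$
We use one target when the weights decay slowly and another when they decay quickly. All $o(1)$ terms below are uniform in $w$.

**Slow decay: $\Lambda\le d(2n_0+1)$.** Now let $W=\lceil\lambda\ln\lambda\rceil\ge d$ and
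$$M=\Big\lfloor\frac{\ln B_0}{\ln(2W)}\Big\rfloor=(1-o(1))\frac\lambda{\ln\lambda}.$$
Set $\rho_{M+1}=1$. For $j=M,\dots,1$, divide the range $[W\rho_{j+1},2W\rho_{j+1})$ into $W$ intervals of length $\rho_{j+1}$. Let $[g_j,\rho_j)$ be an interval with the smallest sum of $h_k$, and call that sum $\delta_j$.

Then $\rho_j=g_j+\rho_{j+1}$ and $2\rho_{j+1}\le\rho_j\le2W\rho_{j+1}$. So the $M$ ranges are disjoint and lie in $[1,B_0]$, and $\rho_1\le B_0$. Hence $\sum_j\delta_j\le\Lambda/W=o(1)$. Put $Z=M^2$ and $\varepsilon_j=\delta_j+2/Z$, so that $\varepsilon:=\sum_j\varepsilon_j=o(1)$.

*The target.* Let $z_0=1$, and let $z_1,\dots,z_M$ be independent and uniform on $\{1,\dots,Z\}$. Independently, cell $j$ is
$$\begin{cases}z_j\,a^{g_j-2}\,0&\text{(ordinary), with probability }1-\varepsilon_j,\\ s\,a^{g_j-2}\,z_{j-1}\,a^B\ \mathrm{EOS}&\text{(special), with probability }\varepsilon_j,\end{cases}$$
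where $s$ is a new token. The fork of cell $j$ is its $g_j$-th token. After $M$ ordinary cells, the target emits EOS.

*The block-local optimum.* Consider a plan run from the beginning of cell $j$. Let $y$ be the probability that it assigns to the known token $z_{j-1}$ at the first fork.

Suppose that cell $j$ is ordinary. Then $G>g_j$ has probability at most $1-y$. The event $G>\rho_j$ also requires a later special cell $i$ whose fork is passed, because otherwise EOS occurs at position $\rho_j$. That fork equals $z_{i-1}$, which is uniform given the committed prefix and the cell types. So $G>\rho_j$ has probability at most $(1-y)/Z$.

Since $u(\rho_j)-u(g_j)\le\delta_j\bar w_{g_j}$, we obtain
$$\mathbb E[u(G)]\le u(g_j)+\bar w_{g_j}\big(y\,\varepsilon_j+(1-y)(\delta_j+1/Z)\big).$$
The right side is strictly increasing in $y$. Its value at $y=1$ is attained by matching the law of the first token and then proposing $a^{g_j-2}z_{j-1}aa\cdots$.

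Every $w$-optimal plan therefore has $y=1$, so $G\le g_j$ on an ordinary cell. Attaining the maximum then forces $G=g_j$ there almost surely. Thus $\mathbb E[\mathcal T^{\hat q}]\ge(M+1)(1-\varepsilon)$.

*A better drafter.* Let the first plan of $q^*$ match the law of the first token of each cell $j$ and then propose $a^{g_j-2}0$. If all cells are ordinary, it commits all $\rho_1\le K$ tokens. Otherwise it stops at the special fork, and one more round commits $a^B\,\mathrm{EOS}$. So $\mathbb E[\mathcal T^{q^*}]\le1+\varepsilon$, and the ratio is at least $(1-o(1))\lambda/\ln\lambda$.

**Fast decay: $\Lambda>d(2n_0+1)$.** Since $h_k\le1$, some residue class modulo $d$ meets $[d,B_0]$ in positions $g_1<\dots<g_J$ with $\sum_ih_{g_i}\ge2n_0$. Put
$$\delta=\frac1{1+\sum_ih_{g_i}}\le\frac1{2n_0},\qquad\pi_i=\delta h_{g_i}.$$
Then $\delta+\sum_i\pi_i=1$.

*The target.* It consists of independent cells over the symbols $a,c,e,s$.

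- With probability $\pi_i$, a cell is *ordinary of type $i$* and equals $c^{\,g_i-r-1}a^re$.
- With probability $\delta$, it is *special*. It then has $K$ tokens, followed by EOS. These tokens equal $a$ at positions $g_i-r,\dots,g_i-1$ for all $i$, and $s$ elsewhere.

After $n_0$ ordinary cells, the target emits EOS. Each token other than EOS also carries its cell number and its position within the cell. The forks are the positions $g_i$ when preceded by $a^r$. Except at forks, the law of the next token is determined by the preceding token.

*The block-local optimum.* Maximizing $\mathbb E[u(G)]$ is the same as minimizing the loss $\mathbb E[\bar w_G]$. Consider a round starting at the beginning of a cell. Since $r\ge1$, there is a plan that proposes $s$ at forks and matches the target elsewhere. It has length $g_i$ on a cell of type $i$ and length $K$ on a special cell. Its loss is $\sum_i\pi_i\bar w_{g_i}$.

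For an arbitrary plan, let $y_i$ be the probability that it assigns to $s$ at fork $i$ of this cell. On a cell of type $i$, we have $G\le g_i$ with probability at least $y_i$. Conditionally on a special cell, let $I$ be the index of the first fork that fails, with $I=\infty$ if none does. Then $\Pr(I>i)=y_1\cdots y_i\le y_i$. Using $\pi_i\bar w_{g_i}=\delta w_{g_i}$, the loss is at least
$$\sum_i\pi_i\bar w_{g_i}\Pr(I>i)+\delta\sum_i\bar w_{g_i}\Pr(I=i)=\sum_i\pi_i\bar w_{g_i}+\delta\sum_i\Pr(I=i)\Big(\bar w_{g_i}-\sum_{l\ge i}w_{g_l}\Big).$$
Each bracket is at least $w_B>0$, because $g_J<B$.

Hence every $w$-optimal plan has all $y_i=1$, so $G\le g_i$ on a cell of type $i$. Attaining the minimum forces $G=g_i$ there almost surely. Thus $\hat q$ starts a round at every cell, and
$$\mathbb E[\mathcal T^{\hat q}]\ge n_0(1-\delta)^{n_0-1}\ge n_0/2 .$$

*A better drafter.* Let the first plan of $q^*$ propose $c$ at the start of each cell, propose $e$ at forks, and match the target elsewhere. The labels carried by the tokens make this a first-order plan. If all cells are ordinary, it commits the whole output, whose length is at most $n_0B_0+1\le K$. Otherwise it stops at the first $s$. The remaining $K$ tokens are then determined, and one more round commits them.

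So $\mathcal T^{q^*}\le2$, and the ratio is at least $\lambda/4$. This exceeds $\lambda/\ln\lambda$ for large $B$. ∎

### A.5 Proof of Theorem 3

The proof adapts the triangle-inequality argument behind the robustness of the geometric median (see, e.g., Minsker, 2015).

Fix a start $n$ of $\hat q$, and condition on $\mathcal F_n$ throughout. Let $\widehat Q$ be the plan of $\hat q$, and let $Q^*$ be the plan from Lemma 1(b). Since $r=0$, each $\widehat Q_k$ and $Q_k^*$ is a fixed distribution. Put $\delta=\Pr(G\ge R)$. By (3), it suffices to show that $\delta\ge1/(4\eta+2)$.

**Notation.** Let $\mathcal A_k=\{G\ge k,\ R\ge k\}$, and put
$$s_k=\Pr(\mathcal A_k),\qquad y_k=\Pr(\mathcal A_k,\ R=k).$$
Then $s_1=1$, $s_{K+1}=0$ and $\sum_{k\le K}y_k=\delta$.

For $k\le B$, let $\widehat I_k$ indicate that $X_{n+k}\ne\mathrm{EOS}$ and $\widehat Q_k$ fails position $n+k$. Define $I_k^*$ in the same way for $Q_k^*$. Put
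$$x_k=\mathbb E[\widehat I_k\mathbf 1_{\mathcal A_k}],\qquad\Delta_k=\sum_{v\in\mathcal V}[\widehat Q_k(v)-Q_k^*(v)]_+ .$$
On $\mathcal A_k$, each of the disjoint events $\{I_k^*=1\}$ and $\{X_{n+k}=\mathrm{EOS}\}$ implies $R=k$.

**Changing one position.** Replace $\widehat Q_k$ by $Q_k^*$, and let $G'$ be the new length. The lengths agree unless $G\ge k$ and $X_{n+k}\ne\mathrm{EOS}$. In that case,
$$u(G)-u(G')=V\,(I_k^*-\widehat I_k),$$
where $V\in[w_k,\eta w_k]$ is the utility gained by passing position $k$ and continuing with $\widehat Q$.

On $\mathcal A_k$, the difference is at most $w_k(\eta I_k^*-\widehat I_k)$. On $\{G\ge k>R\}$, it is at most $\eta w_k\mathbf 1\{I_k^*=1,\widehat I_k=0\}$. The latter event $\{G\ge k>R\}$ belongs to $\mathcal F_{n+k-1}$ and has probability at most $\delta$. Both tests use the same uniform variable, so
$$\Pr(I_k^*=1,\ \widehat I_k=0\mid\mathcal F_{n+k-1})\le\Delta_k .$$
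Hence (2) gives
$$x_k\le\eta y_k+\eta\delta\Delta_k.\tag{15}$$

**The triangle inequality.** For any distribution $P$ on $\overline{\mathcal V}$,
$$\Delta_k\le\sum_{v\in\mathcal V}[P(v)-\widehat Q_k(v)]_++P(\mathrm{EOS})+\sum_{v\in\mathcal V}[P(v)-Q_k^*(v)]_+ .$$
This uses the fact that $[\widehat Q_k-P]_+$ and $[P-\widehat Q_k]_+$ have the same sum over $\overline{\mathcal V}$. Take $P=p_{n+k}$ and integrate over $\mathcal A_k\in\mathcal F_{n+k-1}$. This yields $s_k\Delta_k\le x_k+y_k$.

**Conclusion.** Suppose that $k\le B$ and $s_k\ge2\eta\delta$. Then (15) gives $x_k\le\eta y_k+\frac12(x_k+y_k)$, so
$$s_k-s_{k+1}\le x_k+y_k\le(2\eta+2)\,y_k .$$
The bound $s_k-s_{k+1}\le(2\eta+2)y_k$ also holds for $k=K$, because $s_K=y_K$.

Let $k_0\le K+1$ be the first index with $s_{k_0}\le2\eta\delta$. Summing over $k<k_0$ gives
$$1=s_1\le2\eta\delta+(2\eta+2)\,\delta .$$
Thus $\delta\ge1/(4\eta+2)$. Finally, the weights $w_k=\theta^k$ have $\eta\le1/(1-\theta)$. ∎
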